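# Quantized Federated Learning under Partly Frozen Shadowing: When Is One Quantization Level Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), a delay constraint couples the quantization error (QE) of an update to its probability of transmission outage (TO). The existing offline design settles this tradeoff by giving each client one quantization level, and its analysis draws the shadowing anew for every transmission. For a stationary device, however, part of the shadowing stays the same throughout training. In this paper, we ask whether one level is still enough when a fraction $\rho$ of the log-normal shadowing variance is frozen. For large quadratic models and stateless clients, we determine the asymptotic minimax error, including its constant, over all quantizers, all server algorithms and all allocations that use no channel feedback. One level per client is optimal if and only if $\rho\le 1/3$, whatever the signal-to-noise ratios, bandwidths and shadowing variance. Immediately above $1/3$, the unique optimal allocation uses infinitely many levels. Above $1/2$, every fixed finite allocation has error at best $n^{-(1-\rho)/\rho+o(1)}$ after $n$ packets. The proposed scheme, named `FedRQL`, randomizes the levels and attains the optimal error, of order $1/n$, for every $\rho$. It also attains the rate $n^{-1/2}$ on smooth non-convex problems.

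**Keywords:** Federated learning, transmission outage, quantization error, shadowing, minimax error.

## 1 Introduction

Federated learning (FL) lets an edge server train a model on data that remain with the clients [1]. Its bottleneck is usually the uplink. An update must be quantized and delivered within a fixed delay, so a finer quantizer needs a higher rate and its packet is lost more often. Wang, Xu, Shi and Chang [2] studied this coupling of quantization error (QE) and transmission outage (TO) under log-normal shadowing, without channel state information at the transmitter (CSIT). Their offline `FedTOE` scheme gives each client one quantization level, chosen so that all clients have the same TO probability.

The analysis in [2] treats every transmission as a new draw of the shadowing. But shadowing is caused by obstacles, and many obstacles stay in place during training. A client behind a wall is then at a disadvantage in every round, and no other client holds its data.

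### 1.1 Related Works

One group of works corrects for unequal TO probabilities when these are known. For example, [3] rescales each update by its inverse success probability, while [4] adjusts the client selection probabilities. A second group allows unknown probabilities. The method in [5] estimates aggregation weights from the participation history, and [6] also permits time variation. These guarantees take the success probabilities as given and need them to be bounded away from zero, at least on average over a window. Frozen shadowing provides no such bound.

Several of our ingredients come from outside FL. Static attenuation is known to cause phase transitions in the mean retransmission delay [7], and our threshold $1/2$ is of this type. The use of many rates against an unknown gain underlies the broadcast approach [8], [9], which superimposes them in one codeword. Our solution for completely frozen shadowing resembles the randomized prices of [10]. The lower bound uses the van Trees argument [11], applied to quantized samples as in [12].

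Our allocation problem also has the form of a Bayesian experimental design, and its optimality condition is an equivalence theorem of the kind used in [13]. One-point designs were studied in [14], and [15] showed that the number of support points becomes unbounded as the prior widens. Discreteness is proved by the analyticity argument of Smith [16]. To our knowledge, the number of levels an FL client should use has not been studied, and the jump from one level to infinitely many at $\rho=1/3$ is new.

### 1.2 Contributions

We keep the marginal channel law of [2] and let a fraction $\rho$ of the shadowing variance be frozen. Our contributions are as follows.

1. **Minimax error under TO and QE:** For quadratic FL, we find the exact asymptotic error of every open-loop allocation and of the best one. It is attained by `FedRQL` (federated learning with randomized quantization levels), which also converges on non-convex problems for every $\rho$.

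2. **Optimal number of levels:** We prove the following classification, in which $n$ is the number of packets. The thresholds depend on no other system parameter.

| Frozen fraction | Optimal allocation | Best fixed single level |
|---|---|---|
| $0\le\rho\le1/3$ | one level | optimal, constant included |
| $1/3<\rho\le1/2$ | infinitely many isolated levels | order $1/n$, larger constant |
| $1/2<\rho<1$ | infinitely many isolated levels | $n^{-(1-\rho)/\rho+o(1)}$ |
| $\rho=1$ | an explicit density | error floor |

3. **Cost of using few levels:** For $\rho>1/2$, the best $J$ levels, even when tuned to $n$, lose a factor $\exp(\Theta((\ln n)^{2^{-J}}))$. We find the constant in this exponent. For $\rho\le1/3$, the uniform TO rule of [2], with a suitable target, loses only an explicit constant factor.

**Synopsis:** Section 2 gives the model and the algorithm. Section 3 derives the minimax error, and Section 4 solves the allocation problem. Section 5 evaluates the formulas, and Section 6 concludes.

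## 2 System model

### 2.1 Federated Learning Problem

A server and $N$ clients minimize
$$F(\mathbf w)=\sum_{i=1}^Np_iF_i(\mathbf w),\qquad F_i(\mathbf w)=\mathbb E f(\mathbf w,\boldsymbol\xi_i),\qquad \mathbf w\in\mathbb R^m,$$
where $p_i>0$, $\sum_ip_i=1$, and $\boldsymbol\xi_i$ is a sample of client $i$. We count the uplink in packets. Thus $M$ rounds with $K$ clients per round use $n=MK$ packets.

### 2.2 Quantized Transmission

A packet with $B$ bits per parameter takes at most $2^{mB}$ values. Any $B>0$ is allowed. Our lower bounds cover all quantizers. For achievability we use the classical random spherical code [17].

**Lemma 1.** *Let $B,G>0$. There are a number $\eta^{(m)}\in[0,1]$ and a quantizer with $\lfloor mB\rfloor$ bits and shared randomness whose output $\mathbf u$, on any input $\|\mathbf x\|\le G$, satisfies*
$$\mathbb E\mathbf u=\eta^{(m)}\mathbf x,\qquad\|\mathbf u\|^2=\eta^{(m)}G^2 .$$
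*Moreover, $\eta^{(m)}\to1-4^{-B}$ as $m\to\infty$.*

*Proof:* Draw $2^{\lfloor mB\rfloor}$ independent uniform unit vectors $\mathbf c_j$. Put $\gamma=\mathbb E\max_j\langle\mathbf c_j,\mathbf e\rangle$, which is the same for every unit vector $\mathbf e$. The encoder takes $\mathbf e=\pm\mathbf x/\|\mathbf x\|$ with probabilities $(1\pm\|\mathbf x\|/G)/2$, using any direction if $\mathbf x=0$. It sends the maximizing index $j$, and the decoder outputs $\mathbf u=G\gamma\mathbf c_j$.

Rotation invariance gives $\mathbb E[\mathbf u\mid\mathbf e]=G\gamma^2\mathbf e$, so both identities hold with $\eta^{(m)}=\gamma^2$. For $0<t<1$ we have $\Pr(\langle\mathbf c_1,\mathbf e\rangle\ge t)=(1-t^2)^{m/2+o(m)}$. Hence the maximum, which is bounded, tends in probability to $\sqrt{1-4^{-B}}$. ∎

The unbiased output $\mathbf u/\eta^{(m)}$ has limiting QE $\omega G^2$ when $\|\mathbf x\|=G$, where $\omega=1/(4^B-1)$. We call $1-4^{-B}=1/(1+\omega)$ the *precision* of the packet.

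### 2.3 Transmission Outage

If packet $k$ is sent by client $i$, its signal-to-noise ratio (SNR) is $\Gamma_ie^{\sigma Y_k}$. Here $\Gamma_i$ is the median SNR, $\sigma=\sigma_{\rm dB}\ln(10)/10>0$, and
$$Y_k=\sqrt\rho\,Z_i+\sqrt{1-\rho}\,Z'_k .$$
The frozen parts $Z_i$ are standard normal and may depend on one another arbitrarily. The fresh parts $Z'_k$ are i.i.d. standard normal and independent of the frozen parts. The model of [2] is $\rho=0$.

Client $i$ has bandwidth $W_i$, and the delay is $\tau$. Put $b_i=W_i\tau/m$. As in [2], a packet is decoded when its rate does not exceed the capacity. We index the quantization levels by $y\in\mathbb R$ through
$$B_i(y)=b_i\log_2(1+\Gamma_ie^{\sigma y}).$$
A packet at level $y$ is then decoded exactly when $Y_k\ge y$.

Let $\varphi$ and $Q$ be the standard normal density and tail function. The nominal TO probability at level $y$ is $q=1-Q(y)$. Given $Z_i=z$, the success probability is
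$$s(y,z)=Q\Big(\frac{y-\sqrt\rho\,z}{\sqrt{1-\rho}}\Big),$$
with $s(y,z)=\mathbf 1\{z\ge y\}$ if $\rho=1$.

The precision at level $y$ is $\eta_i(y)=1-(1+\Gamma_ie^{\sigma y})^{-2b_i}$. As a function of $e^{\sigma y}$, it is increasing, concave and zero at zero. Therefore
$$\eta_i(y)\le2b_i\Gamma_ie^{\sigma y},\qquad \eta_i(y')\ge\eta_i(y)\min\{1,e^{\sigma(y'-y)}\}.\tag{1}$$

### 2.4 Federated Learning with Randomized Levels

An *allocation* $(\hat p,\nu)$ consists of selection probabilities $\hat p_i$ and a probability law $\nu_i$ for the level of each client. Offline `FedTOE` has $\hat p_i=p_i$ and $\nu_i=\delta_y$, a point mass common to all clients.

**Algorithm 1 (`FedRQL`).** Given $\mathbf w_0$ and a smoothness constant $L$, repeat for $t=1,\dots,T$:

1. The server broadcasts $\mathbf w_{t-1}$.
2. Independently for $k=1,\dots,n$, a client $i_k\sim\hat p$ draws a level $y_k\sim\nu_{i_k}$. It sends a fresh stochastic gradient at $\mathbf w_{t-1}$, quantized by Lemma 1 with $B_{i_k}(y_k)$ bits per parameter.
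3. With $\mathcal D_i$ the set of decoded packets of client $i$ in this stage, the server computes
$$\mathbf d_t=\sum_{i=1}^Np_i\,\frac{\sum_{k\in\mathcal D_i}\mathbf u_k}{1+\sum_{k\in\mathcal D_i}\eta_k^{(m)}},\qquad \mathbf w_t=\mathbf w_{t-1}-\mathbf d_t/L .\tag{2}$$

Neither the clients nor the server need to know the frozen parts.

## 3 Performance analysis

### 3.1 Assumptions

We compare all schemes that use $n$ packets and satisfy the following.

**Assumption 1.** *Open-loop allocation:* The sequence $(i_k,y_k)_{k\le n}$ may be random but is independent of the channels and the data. Its allocation is defined by $\hat p_i\nu_i(\cdot)=\frac1n\sum_k\Pr(i_k=i,\ y_k\in\cdot)$.

**Assumption 2.** *Stateless clients:* Packet $k$ is an arbitrary function of one fresh sample of client $i_k$, of shared randomness, and of whatever the server knew before that packet. The server observes the decoded packets and the channel gains, and has unlimited memory.

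**Assumption 3.** *Quadratic loss:* $f(\mathbf w,\boldsymbol\xi)=\frac12\|\mathbf w-\boldsymbol\xi\|^2$, and the local data distributions are arbitrary subject to $\|\boldsymbol\xi_i\|\le G$.

With $\hat{\mathbf w}$ the output of the server, define
$$\mathcal R_n(\hat p,\nu)=\limsup_{m\to\infty}\ \inf_{\text{schemes with allocation }(\hat p,\nu)}\ \sup_{\text{data distributions}}\mathbb E\|\nabla F(\hat{\mathbf w})\|^2 .$$
The expectation includes the frozen shadowing. The limit keeps $b_i$ and $\Gamma_i$ fixed, and is the long-packet regime in which capacity determines outage.

### 3.2 Theoretical results

Define
$$g_{i,\nu}(z)=\int\eta_i(y)s(y,z)\,\nu(dy),\qquad V_i(\nu)=\mathbb E\Big[\frac1{g_{i,\nu}(Z_i)}\Big].\tag{3}$$
Thus $g_{i,\nu}(z)$ is the mean precision that one packet delivers when the frozen part equals $z$.

**Lemma 2.** *Let Assumptions 1 to 3 hold, and put $\mu_i=n\hat p_i\,g_{i,\nu_i}(Z_i)$. For $0<\epsilon<1/2$,*
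$$(1-2\epsilon)^2\sum_i\mathbb E\frac{p_i^2}{\mu_i+\pi^2/\epsilon^2}\ \le\ \frac{\mathcal R_n(\hat p,\nu)}{G^2}\ \le\ \sum_i\mathbb E\Big[p_i^2\min\Big\{1,\frac1{\mu_i}\Big\}+p_i\min\Big\{1,\frac2{\mu_i^2}\Big\}\Big].\tag{4}$$
*Algorithm 1 with $T=L=1$ and $\mathbf w_0=0$ satisfies the upper bound.*

*Proof:* See Appendix A. ∎

By Proposition 1 below, $V_i$ has a unique minimizer $\nu_i^\star$, with finite value $V_i^\star$. Put
$$\Lambda=\sum_ip_i\sqrt{V_i^\star},\qquad \hat p_i^\star=p_i\sqrt{V_i^\star}/\Lambda .$$

**Theorem 1.** *Let Assumptions 1 to 3 hold. Every fixed allocation with all $\hat p_i>0$ satisfies*
$$\lim_{n\to\infty}n\mathcal R_n(\hat p,\nu)=G^2\sum_i\frac{p_i^2}{\hat p_i}V_i(\nu_i)\in(0,\infty].\tag{5}$$
*When the allocation may depend on $n$,*
$$\lim_{n\to\infty}n\inf_{\hat p,\nu}\mathcal R_n(\hat p,\nu)=G^2\Lambda^2,\tag{6}$$
*and `FedRQL` with $(\hat p^\star,\nu^\star)$ attains this limit.*

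*Proof:* See Appendix C. ∎

Three consequences are worth noting.

- For $\rho=0$, a single level gives $V_i=(1+\omega)/(1-q)$. QE and TO then enter as two factors.
- For $0<\rho<1$, the inverse success probability in a deep frozen fade grows roughly as $e^{\kappa z^2/2}$, where $\kappa=\rho/(1-\rho)$; see (12). Thus $V_i(\delta_y)$ is finite for $\rho<1/2$ and infinite for $\rho>1/2$, however small the nominal TO probability is.
- For $\rho=1/2$, we have $\varphi(t)/s(y,-t)=O(te^{\sqrt2yt})$ as $t\to\infty$. So $V_i(\delta_y)$ is finite whenever $q<1/2$.

The upper bound extends beyond quadratic losses.

**Corollary 1.** *Let $F$ be $L$-smooth with $F(\mathbf w_0)-\inf F\le\Delta$, and let the stochastic gradients be unbiased with norm at most $G$. Run `FedRQL` with $(\hat p^\star,\nu^\star)$ and $T=\lceil2L\Delta n/(G\Lambda)^2\rceil$. For every $\rho\in[0,1]$, as the total number $Tn$ of packets grows,*
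$$\limsup_{m\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf w_{t-1})\|^2\le(1+o(1))\sqrt{\frac{8L\Delta G^2\Lambda^2}{Tn}} .$$

*Proof:* Smoothness and (2) give
$$\|\nabla F(\mathbf w_{t-1})\|^2\le2L\big(F(\mathbf w_{t-1})-F(\mathbf w_t)\big)+\|\mathbf d_t-\nabla F(\mathbf w_{t-1})\|^2 .$$
Appendix A.1 bounds the limiting mean of the last term by $G^2$ times the right-hand side of (4). By Appendix C, this is $(1+o(1))G^2\Lambda^2/n$. Now average over $t$. ∎

## 4 Quantization Level Allocation

### 4.1 Problem formulation

By Theorem 1, each client solves its own convex problem. Dropping the client index, it reads
$$\min_\nu\ V(\nu)\qquad\text{s.t. }\nu\text{ is a probability law on }\mathbb R.\tag{7}$$

### 4.2 Optimal condition

With $Z$ standard normal, define
$$D_\nu(y)=\eta(y)\,\mathbb E\Big[\frac{s(y,Z)}{g_\nu(Z)^2}\Big].$$
This is the marginal benefit of sending more packets at level $y$.

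**Proposition 1.** *Problem (7) has a unique solution $\nu^\star$, and $V^\star\le C_\sigma/\eta(0)$ for a constant $C_\sigma$ that depends only on $\sigma$. A law with $V(\nu)<\infty$ is optimal if and only if*
$$D_\nu(y)\le V(\nu)\quad\text{for all }y.\tag{8}$$
*In that case, equality holds $\nu$-almost everywhere.*

*Proof:* See Appendix B. ∎

Since $1/\eta(0)$ is the value for a link without shadowing, the cost of shadowing is bounded uniformly in $\rho$, the SNR and the bandwidth.

### 4.3 Optimal number of levels

The following is our main result.

**Theorem 2.** *For all $b,\Gamma,\sigma>0$:*

*(a) If $0\le\rho\le1/3$, then $\nu^\star$ is a point mass.*

*(b) If $1/3<\rho<1$, then $\nu^\star$ consists of infinitely many atoms $y_1>y_2>\cdots$, and $y_j\to-\infty$.*

*(c) If $\rho=1$, let $y^*$ maximize $\eta Q$, and put $r=\eta\sqrt{\varphi/\eta'}$. Then $\nu^\star$ has density proportional to $r'/\eta$ on $(-\infty,y^*]$. Write the relative QE $\omega=1/\eta-1$ as a function of $q=1-Q(y)$, and put $q^*=1-Q(y^*)$. Then*
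$$\sqrt{V^\star}=\sqrt{\frac{1+\omega(q^*)}{1-q^*}}+\int_0^{q^*}\sqrt{-\omega'(q)}\,dq .\tag{9}$$

*Proof:* See Appendix D. ∎

The two thresholds come from two different moments. The error of a single level depends on $\mathbb E[1/s]$, which diverges above $\rho=1/2$. The benefit of adding a very coarse level depends on $\mathbb E[1/s^2]$, which already diverges above $\rho=1/3$. Part (a) says that up to this point no mixture of any kind helps.

Let $\mathcal R_{n,J}$ be the infimum of $\mathcal R_n$ over allocations with at most $J$ levels per client. The levels may depend on $n$.

**Corollary 2.** *Fix $J\ge1$. If $\rho\le1/3$, then $n\mathcal R_{n,J}\to G^2\Lambda^2$. If $\rho>1/3$, then $\liminf_n n\mathcal R_{n,J}>G^2\Lambda^2$.*

*Proof:* See Appendix D.4. ∎

**Remark 1.** The law in (c) can be used when $\rho$ is unknown. Show $\rho$ as a superscript and put $Y=\sqrt\rho Z+\sqrt{1-\rho}Z'$. Then $g^{(\rho)}_\nu(Z)=\mathbb E[g_\nu^{(1)}(Y)\mid Z]$, so Jensen's inequality gives $V^{(\rho)}(\nu)\le V^{(1)}(\nu)$. The law in (c) therefore minimizes the worst case over $\rho$.

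### 4.4 Cost of using few levels

**Theorem 3.** *Let $\rho>1/2$ and $a=\sigma(\sqrt\rho-\sqrt{1-\rho})$.*

*(a) Every fixed allocation with finitely many levels and all $\hat p_i>0$ has $\mathcal R_n=n^{-(1-\rho)/\rho+o(1)}$. For $\rho=1$, the error is bounded away from zero.*

*(b) For every fixed $J$,*
$$\ln(n\mathcal R_{n,J})=(1+o(1))\,2a^2\Big(\frac{\ln n}{2a^2}\Big)^{2^{-J}}.$$

*Proof:* See Appendix E. ∎

**Remark 2.** The lower bound in (a) also holds for clients with memory. Let $y_0$ be the lowest level of client 1. By (12), with probability at least $\mathbb E(1-ns(y_0,Z))_+\ge n^{-(1-\rho)/\rho-o(1)}$, none of its packets is decoded. On this event the server cannot distinguish the data $\boldsymbol\xi_1\equiv\pm G\mathbf e/2$, where $\mathbf e$ is a unit vector and all other clients hold $0$. The mean of the two squared gradient norms is then at least $p_1^2G^2/4$.

The same argument applies to $f=H(\mathbf w)-\langle\mathbf w,\boldsymbol\xi\rangle$, where $\nabla H$ is the projection onto the ball of radius $G/2$. This loss satisfies the conditions of Corollary 1. So for $\rho>2/3$, no algorithm on a fixed finite allocation attains the rate of that corollary.

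### 4.5 Uniform outage

In the single-level regime, the uniform TO rule of [2], combined with the aggregation (2), is within a constant factor of the optimum.

**Proposition 2.** *Let $\rho\le1/3$ and $\Psi(y)=\mathbb E[1/s(y,Z)]$. Define $y_u$ by $e^{\sigma y_u}=\sup_ye^{\sigma y}/\Psi(y)$. Then $V_i(\delta_{y_u})\le\Psi(y_u)V_i^\star$ for every client, whatever its SNR and bandwidth.*

*Proof:* The supremum is finite because $1/\Psi\le Q$. We have $V_i(\delta_y)=\Psi(y)/\eta_i(y)$ and $\Psi\ge1$, so (1) gives
$$\frac{V_i(\delta_{y_u})}{V_i(\delta_y)}\le\Psi(y_u)\frac{\max\{1,e^{\sigma(y-y_u)}\}}{\Psi(y)}\le\Psi(y_u).$$
By Theorem 2(a), $V_i^\star=\min_yV_i(\delta_y)$. ∎

Guarantees of this type are familiar from pricing at a known quantile [18].

## 5 Numerical results

We evaluate the formulas at the value $\sigma_{\rm dB}=3.65$ used in [2], so that $\sigma\approx0.840$. These are evaluations of asymptotic expressions, not training experiments.

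- **Thresholds.** One level ceases to be optimal when the frozen standard deviation exceeds $2.11$ dB. It loses the order $1/n$ above $2.58$ dB. At $\rho=0.8$, any fixed level has error $n^{-1/4+o(1)}$.
- **Uniform outage.** At $\rho=0$, Proposition 2 gives $y_u\approx-0.823$. A common TO probability of about $0.205$ is thus within a factor $1.26$ of the optimum for every placement of the clients.
- **Cost of freezing.** With the low-SNR form $\eta=2b\Gamma e^{\sigma y}$, we get $2b\Gamma V^\star\approx2.00$ at $\rho=0$ and, from (9), about $6.15$ at $\rho=1$. Complete freezing, which gives a fixed level an error floor, costs `FedRQL` about $3.1$ times as many packets.

## 6 Conclusion

We have shown that one quantization level per client is optimal exactly when at most one third of the shadowing variance is frozen. Beyond one third the optimum has infinitely many levels, and beyond one half a fixed finite allocation loses the optimal order. Randomizing the levels preserves that order for every frozen fraction.

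The results concern open-loop allocations and packets that are either decoded or lost. Rate adaptation from feedback and superposition coding lie outside the lower bounds and can do better. Exact optimality is proved for quadratic losses with $m\to\infty$ taken first. The optimal constants for finite $m$ and for non-convex losses remain open.

# Appendices

## A Proof of Lemma 2

### A.1 Upper bound

Consider one stage of Algorithm 1 at a point $\mathbf w$, with stochastic gradients of norm at most $G$. Put $S_i=\sum_{k\in\mathcal D_i}\eta_k^{(m)}$, and condition on the clients, levels and channels. The $\mathbf u_k$ are then independent. By Lemma 1, the $i$-th fraction in (2) has bias $-\nabla F_i(\mathbf w)/(1+S_i)$ and variance at most $G^2S_i/(1+S_i)^2$. Hence the conditional mean of $\|\mathbf d-\nabla F(\mathbf w)\|^2$ is at most
$$G^2\sum_i\Big[\frac{p_i^2}{1+S_i}+\frac{p_i}{(1+S_i)^2}\Big],$$
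which does not depend on $\mathbf w$.

Given the frozen parts, $S_i$ is a sum of independent variables in $[0,1]$. Its mean $\mu_i^{(m)}$ tends to $\mu_i$. Since $t^x\le1-x(1-t)$ for $x\in[0,1]$ and $t\in(0,1]$, the conditional mean of $t^{S_i}$ is at most $e^{-(1-t)\mu_i^{(m)}}$. Moreover,
$$\frac1{1+S}=\int_0^1t^S\,dt,\qquad\frac1{(1+S)^2}\le2\int_0^1(1-t)t^S\,dt .$$
So the conditional means of these two quantities are at most $1/\mu_i^{(m)}$ and $2/(\mu_i^{(m)})^2$. Both are also at most $1$, and bounded convergence gives the right-hand side of (4).

Under Assumption 3 with $\mathbf w_0=0$ and $L=1$, the stochastic gradients are $-\boldsymbol\xi$, and $\nabla F(\mathbf w_1)=\nabla F(0)-\mathbf d_1$. This proves the upper bound. ∎

### A.2 Lower bound

**Reduction to Gaussian data.** Put $\varsigma=(1-2\epsilon)G$ and $\alpha=\epsilon G/\sqrt m$. Draw all coordinates of $\boldsymbol\theta_1,\dots,\boldsymbol\theta_N$ independently from the density $\alpha^{-1}\cos^2(\pi t/(2\alpha))$ on $[-\alpha,\alpha]$, whose Fisher information is $\pi^2/\alpha^2$. A sample of client $i$ is $\boldsymbol\theta_i+\mathbf x$ with $\mathbf x\sim\mathcal N(0,\varsigma^2\mathbf I/m)$. The loss is $\|\hat{\mathbf w}-\bar{\boldsymbol\theta}\|^2$, where $\bar{\boldsymbol\theta}=\sum_ip_i\boldsymbol\theta_i$.

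Replacing $\mathbf x$ by $0$ whenever $\|\mathbf x\|>(1-\epsilon)G$ gives data that satisfy Assumption 3 and have the same means. For fixed $n$, the probability that any sample is replaced vanishes as $m\to\infty$. Projecting $\hat{\mathbf w}$ onto the ball of radius $G$ does not increase the loss and bounds it by $4G^2$. It therefore suffices to bound the Bayes risk for Gaussian data.

**One packet.** Condition on the clients, levels, channels and shared randomness. The sets $\mathcal D_i$ are then fixed. Now put $S_i=\sum_{k\in\mathcal D_i}\eta_i(y_k)$.

Let $U_k$ be a decoded packet of client $i$. Given $\boldsymbol\theta$ and the earlier decoded packets, its score with respect to $\boldsymbol\theta_i$ is $(m/\varsigma^2)\mathbb E[\mathbf x\mid U_k]$. The Gaussian rate-distortion converse [19, Ch. 10] states that a variable $U$ with at most $2^{mB}$ values satisfies $\mathbb E\|\mathbf x-\mathbb E[\mathbf x\mid U]\|^2\ge\varsigma^24^{-B}$. Hence the mean squared norm of this score is at most $m^2\eta_i(y_k)/\varsigma^2$.

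**All packets.** Let $\boldsymbol\psi_i$ be the gradient in $\boldsymbol\theta_i$ of the log joint density of $\boldsymbol\theta$ and the decoded packets. It is the sum of the prior score and the scores of the packets in $\mathcal D_i$. Given $\boldsymbol\theta$, the packet scores are martingale differences. The prior scores are independent and centered. Therefore $\mathbb E\langle\boldsymbol\psi_i,\boldsymbol\psi_j\rangle=0$ for $i\ne j$, and
$$\mathbb E\|\boldsymbol\psi_i\|^2\le\frac{m^2S_i}{\varsigma^2}+\frac{m\pi^2}{\alpha^2}\le\frac{m^2}{\varsigma^2}\Big(S_i+\frac{\pi^2}{\epsilon^2}\Big).$$
The prior density vanishes on the boundary, so integration by parts gives $\mathbb E\langle\hat{\mathbf w}-\bar{\boldsymbol\theta},\boldsymbol\psi_i\rangle=mp_i$. By Bessel's inequality,
$$\mathbb E\|\hat{\mathbf w}-\bar{\boldsymbol\theta}\|^2\ge\sum_i\frac{\varsigma^2p_i^2}{S_i+\pi^2/\epsilon^2}.$$
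By Assumption 1, the mean of $S_i$ given the frozen parts is $\mu_i$. Removing the conditioning and applying Jensen's inequality gives the left-hand side of (4). ∎

## B Proof of Proposition 1

### B.1 Preliminary facts

We use Prékopa's theorem [20]: if $f(y,z)$ is log-concave on $\mathbb R^2$, then $\int f(y,z)\,dz$ is log-concave in $y$. Since
$$\ln\eta'(y)=\sigma y-(2b+1)\ln(1+\Gamma e^{\sigma y})+\text{const}$$
is concave, $\eta(y)=\int_{-\infty}^y\eta'$ is log-concave. Equivalently,
$$\eta''/\eta'\le\eta'/\eta .\tag{10}$$

The function $h=\varphi/Q$ satisfies $h(x)=\mathbb E[Z\mid Z>x]$, $h'=h(h-x)$ and $1-h'(x)=\operatorname{Var}(Z\mid Z>x)$. Therefore
$$h(x)>x,\qquad 0<h'(x)<1 .\tag{11}$$
In particular, $Q$ is strictly log-concave, and $\eta Q$ has a unique maximizer $y^*$.

For $x\ge0$ we have $Q(x)\le e^{-x^2/2}$ and $\ln Q(x)=-x^2/2+O(\ln(2+x))$. Let $\rho<1$, $\kappa=\rho/(1-\rho)$ and $z_-=\max\{-z,0\}$. Uniformly for $y$ in a bounded set,
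$$-\ln s(y,z)=\tfrac12\kappa z_-^2+O(1+|z|),\qquad\partial_y\ln s(y,z)=O(1+|z|).\tag{12}$$

### B.2 Existence and uniqueness

Let $\nu$ have density $e^y$ on $y\le0$. Since $s(y,z)\ge1/2$ for $y\le-|z|$, (1) gives
$$g_\nu(z)\ge\frac{\eta(0)}{2(1+\sigma)}e^{-(1+\sigma)|z|}.$$
Thus $V^\star\le C_\sigma/\eta(0)$.

Extend $\eta(y)s(y,z)$ by $0$ to $y=\pm\infty$. It is then bounded and upper semicontinuous in $y$ on the compact set $[-\infty,\infty]$. If $\nu_l\to\nu$ weakly on this set, then
$$\limsup_l g_{\nu_l}(z)\le g_\nu(z)\quad\text{for all }z.\tag{13}$$
By compactness and Fatou's lemma, $V$ has a minimizer among the laws on $[-\infty,\infty]$. A minimizer has no mass at $\pm\infty$, since deleting that mass and renormalizing would lower $V$.

By strict convexity of $1/x$, two minimizers have the same $g_\nu$ almost everywhere. For $\rho>0$, $g_\nu(z)$ is the distribution function, at $\sqrt\rho z$, of the measure $\eta\nu$ convolved with $\mathcal N(0,1-\rho)$. Taking Fourier transforms shows that it determines $\nu$. For $\rho=0$, $V(\nu)=1/\int\eta Q\,d\nu$, whose only minimizer is $\delta_{y^*}$.

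### B.3 The condition (8)

By Tonelli's theorem,
$$\int D_\nu\,d\nu'=\mathbb E[g_{\nu'}/g_\nu^2],\qquad\text{and so}\qquad\int D_\nu\,d\nu=V(\nu).\tag{14}$$
If (8) holds, the inequality $1/g_{\nu'}\ge2/g_\nu-g_{\nu'}/g_\nu^2$ gives $V(\nu')\ge V(\nu)$ for every $\nu'$.

Conversely, let $\nu$ be optimal, and write $g_y=g_{\delta_y}$. Comparing $\nu$ with $(\nu+\epsilon\delta_y)/(1+\epsilon)$ gives
$$\mathbb E\frac{g_y}{g_\nu(g_\nu+\epsilon g_y)}\le\frac{V(\nu)}{1+\epsilon}.$$
Letting $\epsilon\downarrow0$ yields (8) by monotone convergence. Equality $\nu$-almost everywhere follows from (14). ∎

## C Proof of Theorem 1

Multiply (4) by $n$. Monotone convergence, followed by $\epsilon\downarrow0$, gives the lower bound in (5).

For the upper bound, we may assume that every $V_i(\nu_i)$ is finite. The first term on the right of (4) contributes at most $p_i^2V_i(\nu_i)/\hat p_i$. In the second term, $n\min\{1,2/\mu_i^2\}$ tends to zero almost surely and is dominated by the integrable variable $\sqrt2/(\hat p_ig_{i,\nu_i}(Z_i))$. This proves (5). At $(\hat p^\star,\nu^\star)$ its value is $G^2\Lambda^2$.

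It remains to prove the lower bound in (6) uniformly over allocations. Fix $C>0$ and put
$$t_i=\min\Big\{C,\ \frac{\Lambda}{\sqrt{V_i^\star}\,g_{i,\nu_i^\star}(Z_i)}\Big\}.$$
By (8) and (14), $\mathbb E[t_i^2g_{i,\nu_i}(Z_i)]\le\Lambda^2$ for every $\nu_i$. Since $p^2/x\ge2pt-t^2x$ for $x>0$, every allocation satisfies
$$n\sum_i\mathbb E\frac{p_i^2}{\mu_i+\pi^2/\epsilon^2}\ge2\sum_ip_i\mathbb Et_i-\Lambda^2-\frac{NC^2\pi^2}{n\epsilon^2}.$$
Let $n\to\infty$ and then $C\to\infty$. Since $\mathbb Et_i\to\Lambda\sqrt{V_i^\star}$, the right-hand side tends to $\Lambda^2$. Finally, let $\epsilon\downarrow0$ in (4). ∎

## D Proof of Theorem 2 and Corollary 2

### D.1 The case $\rho\le1/3$

Here $\kappa\le1/2$. For $y$ and $y_0$ in a bounded set, (12) bounds $1/g_y(z)$, $g_y(z)/g_{y_0}(z)^2$ and their $y$-derivatives by $\exp(\kappa z^2/2+O(1+|z|))$. This is integrable against $\varphi$, so we may differentiate under the expectation.

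By Jensen's inequality, $V(\delta_y)\ge1/(\eta(y)Q(y))$, which diverges as $y\to\pm\infty$. Hence $V(\delta_y)$ has a minimizer $y_0$. Put $D=D_{\delta_{y_0}}$. Then
$$D(y_0)=V(\delta_{y_0}),\qquad D'(y_0)=-\frac{d}{dy}V(\delta_y)\Big|_{y=y_0}=0 .$$

Now write
$$D(y)=\frac{\eta(y)}{\eta(y_0)^2}\int s(y,z)\,v(z)\,dz,\qquad v(z)=\frac{\varphi(z)}{s(y_0,z)^2}.$$
With $x=(y_0-\sqrt\rho z)/\sqrt{1-\rho}$, (11) gives
$$(\ln v)''(z)=-1+2\kappa h'(x)<0 .$$
Also, $s$ is jointly log-concave, being $Q$ composed with a linear map. By Prékopa's theorem and (10), $D$ is log-concave. Its stationary point $y_0$ is therefore a global maximum. So (8) holds, and $\nu^\star=\delta_{y_0}$. ∎

### D.2 The case $1/3<\rho<1$

Put $D=D_{\nu^\star}$. By (8), $D$ is finite everywhere. Write $s(y,z)$ as the integral of a Gaussian density over $[y,\infty)$. Tonelli's theorem then gives
$$\frac{D(y)}{\eta(y)}=\int_y^\infty e^{-u^2/(2(1-\rho))}\,\mathcal M(u)\,du,\qquad \mathcal M(u)=\int e^{uz\sqrt\rho/(1-\rho)}\,\zeta(dz),$$
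for a positive measure $\zeta$. The Laplace transform $\mathcal M$ is finite almost everywhere. By convexity it is finite everywhere, and so it is real-analytic.

Thus $D$ is real-analytic and tends to $0$ as $y\to+\infty$. The set $\{D=V^\star\}$, which carries $\nu^\star$, is therefore bounded above and has no finite accumulation point.

Suppose that $\nu^\star$ were carried by some interval $[y_0,\infty)$. Then $g_{\nu^\star}\le s(y_0,\cdot)$. Since $s(y,z)\ge1/2$ for $z\ge y/\sqrt\rho$, (1) and (12) give, as $y\to-\infty$,
$$D(y)\ge\frac{\eta(y)}2\int_{y/\sqrt\rho}^{y/\sqrt\rho+1}\frac{\varphi(z)}{s(y_0,z)^2}\,dz\ge\exp\Big(\frac{2\kappa-1}{2\rho}\,y^2-O(|y|)\Big).$$
Here $2\kappa>1$, so $D$ is unbounded, which contradicts (8). The atoms therefore form an infinite sequence decreasing to $-\infty$. ∎

### D.3 The case $\rho=1$

Since $\eta Q$ is log-concave with maximum at $y^*$, we have $\eta'/\eta\ge h$ on $(-\infty,y^*]$, with equality at $y^*$. On this interval, (10) and (11) give
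$$(\ln r^2)'=2\frac{\eta'}\eta-y-\frac{\eta''}{\eta'}\ge\frac{\eta'}\eta-y\ge h(y)-y>0 .$$
Both $r$ and $r/\eta$ vanish at $-\infty$. Moreover,
$$r(y^*)^2=\eta(y^*)Q(y^*),\qquad \varphi/r^2=\eta'/\eta^2 .$$

Integration by parts gives
$$A:=\int_{-\infty}^{y^*}\frac{r'}\eta\,dy=\sqrt{\frac{Q(y^*)}{\eta(y^*)}}+\int_{-\infty}^{y^*}\frac{\sqrt{\varphi\eta'}}\eta\,dy<\infty .$$
After the substitution $q=1-Q(y)$, this is the right-hand side of (9).

Let $\nu$ have density $r'/(A\eta)$ on $(-\infty,y^*]$. Then $g_\nu(z)=r(\min\{z,y^*\})/A$. For $y\le y^*$,
$$D_\nu(y)=A^2\eta(y)\Big[\int_y^{y^*}\frac{\eta'}{\eta^2}+\frac1{\eta(y^*)}\Big]=A^2 .$$
For $y>y^*$,
$$D_\nu(y)=A^2\frac{\eta(y)Q(y)}{\eta(y^*)Q(y^*)}\le A^2 .$$
By (14), $V(\nu)=A^2$. Thus (8) holds, and $\nu=\nu^\star$. ∎

### D.4 Proof of Corollary 2

For $\rho\le1/3$, combine Theorem 1 with Theorem 2(a).

For $\rho>1/3$, take a sequence of allocations with at most $J$ levels per client that realizes the lower limit. Pass to a subsequence that converges weakly on $[-\infty,\infty]$ to some $(\hat p,\nu)$. Each $\nu_i$ has at most $J$ atoms, so $V_i(\nu_i)>V_i^\star$ by Theorem 2 and the uniqueness in Appendix B.2. By (4), (13), Fatou's lemma and $\epsilon\downarrow0$,
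$$\liminf_n n\mathcal R_{n,J}\ge G^2\sum_i\frac{p_i^2V_i(\nu_i)}{\hat p_i}\ge G^2\Big(\sum_ip_i\sqrt{V_i(\nu_i)}\Big)^2>G^2\Lambda^2,$$
where the middle step is the Cauchy–Schwarz inequality. ∎

## E Proof of Theorem 3

Put $U_{i,n}(\nu)=\mathbb E\min\{n,1/g_{i,\nu}(Z)\}$. Lemma 2 with $\epsilon=1/4$ gives
$$c_0\sum_iU_{i,n}(\nu_i)\le n\mathcal R_n(\hat p,\nu)\le3G^2\sum_iU_{i,n}(\nu_i)/\hat p_i,$$
where $c_0>0$ depends only on $G$ and the $p_i$. In (b) we may take $\hat p_i=1/N$ for the upper bound. So it suffices to study $U_n$ for one client. Since $g_\nu$ is nondecreasing,
$$U_n(\nu)\ge Q(t)\min\{n,1/g_\nu(-t)\}\quad\text{for every }t.\tag{15}$$

### E.1 Fixed levels

Let $y_0$ be the lowest level. For $\rho=1$, we have $n\ge U_n\ge n\Pr(Z<y_0)$.

For $1/2<\rho<1$, we have $\kappa>1$, and (12) gives $-\ln g_\nu(-t)=\kappa t^2/2+O(1+t)$ for $t\ge0$. Put $t_n=\sqrt{2\ln n/\kappa}$. Then (15) gives $U_n\ge n^{1-1/\kappa-o(1)}$, while
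$$U_n\le nQ(t_n)+\int_0^{t_n}e^{(\kappa-1)t^2/2+O(1+t)}\,dt+\frac1{g_\nu(0)}=n^{1-1/\kappa+o(1)} .$$
Since $1/\kappa=(1-\rho)/\rho$, part (a) follows. ∎

### E.2 Upper bound for $J$ levels

Put $c=\sqrt\rho-\sqrt{1-\rho}$, $\ell_0=\ln n$ and $\ell_j=a\sqrt{2\ell_{j-1}}$. Then $\ell_J=2a^2(\ln n/(2a^2))^{2^{-J}}$.

Fix $\epsilon>0$. Starting from $\lambda_0=\ln n$, define
$$t_j=\sqrt{2\lambda_{j-1}},\qquad y_j=-(1+\epsilon)ct_j,\qquad\lambda_j=(1+\epsilon)at_j .$$
For large $n$ we have $t_1>\dots>t_J$, and $t_J\to\infty$. Let $\nu$ be uniform on $y_1,\dots,y_J$. By (1), there is a constant $C$ such that
$$1/g_\nu(-t)\le Ce^{\lambda_j}/s(y_j,-t)\quad\text{for all }j\text{ and }t.$$

For $t\le t_j$, we have $s(y_j,-t)\ge1/2$ outside the set
$$I_j=\{t\le t_j:\sqrt\rho\,t>(1+\epsilon)ct_j\}.$$
If $I_j$ is nonempty, then $\rho<1$ and $\beta:=1-\epsilon c/\sqrt{1-\rho}$ lies in $(0,1)$. On $I_j$ we have $t\ge ct_j$ and $s(y_j,-t)\ge Q(\beta t)$. Hence
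$$\int_{I_j}\frac{e^{\lambda_j}\varphi(t)}{s(y_j,-t)}\,dt\le\exp\big(-\tfrac12(1-\beta^2)c^2t_j^2+O(t_j)\big)\to0 .$$

Now integrate over $t=-Z$. Use the bound $n$ for $t>t_1$, level $j<J$ on $(t_{j+1},t_j]$, and level $J$ on $(-\infty,t_J]$. This gives
$$U_n\le nQ(t_1)+2C\sum_{j<J}e^{\lambda_j}Q(t_{j+1})+2Ce^{\lambda_J}+o(1)=O(e^{\lambda_J}),$$
because $Q(t_{j+1})\le e^{-\lambda_j}$ for $0\le j<J$. Induction on $j$ shows that $\lambda_J\le(1+\epsilon)^2\ell_J$.

### E.3 Lower bound for $J$ levels

Let $\nu$ have at most $J$ atoms. We may assume $U_n(\nu)\le e^{\ell_J}$, since otherwise there is nothing to prove. Fix $0<\epsilon<1$. Starting again from $\lambda_0=\ln n$, redefine
$$t_j=(1-\epsilon)\sqrt{2\lambda_{j-1}},\qquad\lambda_j=(1-\epsilon)at_j .$$
For large $n$ the $\lambda_j$ are decreasing. All $o(1)$ terms below are uniform in $\nu$.

Fix $1\le j\le J$. Since $t_j^2$ is of order $\ell_{j-1}$, we have $\ell_J=o(t_j^2)$. So for large $n$,
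$$e^{\ell_J}/Q(t_j)=e^{(1+o(1))t_j^2/2}<e^{\lambda_{j-1}}\le n .$$
By (15), $g_\nu(-t_j)\ge Q(t_j)e^{-\ell_J}$. Hence some atom $y$ satisfies
$$\eta(y)\,s(y,-t_j)\ge e^{-(1+o(1))t_j^2/2}.$$
Both factors are at most $1$, so each obeys this bound. The first gives $\eta(y)>e^{-\lambda_{j-1}}$. The second gives $y+\sqrt\rho\,t_j\le(1+o(1))\sqrt{1-\rho}\,t_j$, also when $\rho=1$. Thus $y\le-(c-o(1))t_j$, and (1) yields $\eta(y)\le e^{-\lambda_j}$.

Each of the $J$ disjoint intervals $(e^{-\lambda_{j-1}},e^{-\lambda_j}]$ therefore contains the precision of an atom. There are no other atoms, so $g_\nu\le e^{-\lambda_J}$ and $U_n\ge e^{\lambda_J}$. Induction on $j$ shows that $\lambda_J\ge(1-\epsilon)^4\ell_J$. Letting $\epsilon\downarrow0$ here and in Appendix E.2 proves part (b). ∎
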